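# The Limit of Linear Speedup in Federated Bilevel Learning under Label Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedMBO algorithm of Huang, Zhang and Ji has a squared hypergradient bound of $\widetilde O(M^{-1/2})$ after sampling $M$ clients in total. It was tested on clients whose data are split by label. We determine the best possible rate in that setting when local computation and message size are unrestricted. With $r$ balanced classes, the minimax rate is $\widetilde\Theta(M^{-2/3})$ for $M\le r/10$ and a fixed lower-level condition number $\kappa$. It falls to $\widetilde\Theta(\kappa^6/M)$ once $M\ge\max\{8r\log M,\kappa^6\}$. The second rate does not depend on $r$, although reweighting the classes by their observed frequencies can lose a factor of $r$. For fixed $\kappa$, the optimal number of rounds with $n$ clients per round is therefore $(\epsilon^{-1}+\min\{r,\epsilon^{-3/2}\})/n$, up to rounding and logarithms. The upper bound rests on a fact about Gaussian observations: under any prior, part of the observation can be discarded so that the posterior variance is small in all directions at once.

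## 1 Introduction

Federated bilevel learning tunes an upper-level variable, such as a representation, while clients jointly train a lower-level model. The problem is

$$
\min_x\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\qquad (f,g)=\frac1m\sum_{i=1}^m(f_i,g_i).\tag{1}
$$

Huang, Zhang and Ji (2023) proposed FedMBO, which samples $n$ of the $m$ clients in each round. The leading term of their bound depends on the product of $n$ and the number of rounds, and this is their linear speedup. What limits any such speedup is the accuracy attainable from $M$ sampled clients in total.

Their analysis allows unrelated clients, but their experiments give each client a few of the ten MNIST digits. Every client loss is then a mixture of a few class losses. Once all classes have been seen, only the class proportions remain unknown.

Estimating those proportions does not settle the problem. The computed solution depends on the estimation error, and it can lie exactly where that error does the most harm. With $r$ classes this can cost a factor of $r$ (Section 5). We therefore ask:

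* *Under label skew, how far can the rate of FedMBO be improved, and how does the answer depend on the number of classes?*

**Table 1.** Bounds on $\mathbb E\|\nabla\Phi\|^2$ from $M$ sampled clients, for fixed $\kappa$ and $r$ balanced classes.

| Result | Range | Rate | Type |
|---|---|---|---|
| FedMBO (Huang et al., 2023) | all $r$ | $\widetilde O(M^{-1/2})$ | upper |
| Variance reduction (Yang et al., 2021) | all $r$ | $\widetilde O(M^{-2/3})$ | upper |
| Empirical reweighting (Section 5) | $M\ge r$ | $\Omega(r/M)$ | lower, one method |
| Theorems 1 and 2 | $M\ge 8r\log M$ | $\widetilde\Theta(1/M)$ | minimax |
| Theorem 3 | $M\le r/10$ | $\widetilde\Omega(M^{-2/3})$ | lower, all methods |

**Our contributions.**

* We show that the rate $\widetilde O(\kappa^6/M)$ is attainable as soon as the sample covers the classes. A two-class example matches it, including the power of $\kappa$.
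* We show that a population of only $10M$ classes forces the rate $\widetilde\Omega(M^{-2/3})$, even if clients upload their entire losses. The minimax error thus drops by a polynomial factor while $M$ grows by a logarithmic one.

These results concern information. The upper bound uses exact class losses and is not computationally efficient.

### 1.1 Related Work

**Federated bilevel optimization.** FedMBO builds on FedNest (Tarzanagh et al., 2022). SimFBO (Yang et al., 2023) takes $O(\epsilon^{-2}/n)$ rounds under partial participation. FedBiOAcc (Li et al., 2023) reaches sample complexity of order $\epsilon^{-3/2}$ with all clients participating. These bounds do not exploit label skew.

**Lower bounds.** The bounds of Carmon et al. (2020), Arjevani et al. (2023), Chen et al. (2026) and Gu et al. (2026) count derivative queries. So does the $\Omega(r+\sqrt r/\epsilon)$ bound of Peng et al. (2026) for a sum of $r$ smooth functions. They do not apply to clients that reveal whole functions. Foster et al. (2019) studied that stronger model and obtained sample complexity $\widetilde\Theta(1/\epsilon)$ for convex losses.

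Our hard instance borrows the chain idea of Carmon et al. and, following Arjevani et al., confines the large noise to the end of the chain. Its weak signal is spread across components, as in Peng et al. The argument that accurate answers use up samples comes from fingerprinting (Hardt and Ullman, 2014; Steinke and Ullman, 2015; Attias et al., 2024).

**Posterior covariance.** Elder (2016) showed that knowing the prior does not by itself make adaptive estimation easy. Eldan (2020) and El Alaoui and Montanari (2022) use Gaussian observations to control the expected posterior covariance. We need to control its expected operator norm. Our proof freezes saturated directions, in the spirit of Lovett and Meka (2015). It also uses the log-determinant potential of online regression (Azoury and Warmuth, 2001).

## 2 Definitions and Assumptions

Throughout, $C$ and $c_*$ are positive absolute constants that may change between occurrences.

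**Assumption 1 (Label skew).** There are at most $r$ class losses $(f^c,g^c)$ and probability vectors $\lambda_i$ such that $(f_i,g_i)=\sum_c\lambda_{ic}(f^c,g^c)$. The class proportions are $w=\frac1m\sum_i\lambda_i$.

**Assumption 2 (Regularity).** For each class, $f^c,\nabla f^c,\nabla g^c,\nabla^2g^c$ are $10$-Lipschitz, and $g^c$ is $1/\kappa$-strongly convex in $y$, where $\kappa\ge1$. Moreover $\|\nabla g^c-\nabla g\|\le10$, $f^c\ge0$ and $\Phi(0)\le10$.

**Assumption 3 (Balance).** Each class has $w_c\ge1/(2r)$.

The number $10$ is a normalization. Assumptions 1 and 2 imply the five assumptions of Huang et al., with zero data noise.

**Definition 1.** An algorithm draws $M$ clients uniformly with replacement. Each reveals $\lambda_i$ and the losses of the classes it holds. The output $\hat x$ is any measurable randomized function of these messages. Let

$$\mathcal R(M,r,\kappa)=\inf_{\text{algorithms}}\ \sup\ \mathbb E\|\nabla\Phi(\hat x)\|^2,$$

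where the supremum covers all $m$, all dimensions and all problems satisfying Assumptions 1–3.

This model can simulate FedMBO and any method with local updates. Client names would not help, since replacing each client by many randomly named copies makes repeated names arbitrarily unlikely.

We use the following cutoffs. Fix a smooth odd $\varphi$ with $\varphi(t)=t$ on $[-1,1]$, $0\le\varphi'\le1$, $|\varphi''|\le2$, and $\varphi'=0$ on $[2,\infty)$. Put

$$\chi(t)=\varphi'(\max\{t,0\}),\qquad \rho(x)=\varphi(\|x\|)\frac{x}{\|x\|},\qquad \rho_R(x)=R\rho(x/R).$$

The map $\rho$ is $1$-Lipschitz, has norm at most $2$, and is the identity on the unit ball. Its first three derivatives have dimension-free bounds. We write $x=x_+-x_-$ for coordinatewise positive and negative parts.

## 3 Algorithms

### 3.1 A Linear Certificate of Stationarity

The hypergradient is nonlinear in $w$. As in Dagréou et al. (2022), an auxiliary variable restores linearity. For $\omega=(x,y,v)$, define

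$$\mathcal G^c(\omega)=\Big(\kappa^3\nabla_yg^c,\ \ \kappa(\nabla^2_{yy}g^c\,v-\nabla_yf^c),\ \ \nabla_xf^c-\nabla^2_{xy}g^c\,v\Big),$$

with derivatives taken at $(x,y)$. Given a nonempty set $S$ of classes, call $\omega$ *admissible* if $\|v\|<11\kappa$ and $\|\nabla_yg^c(x,y)\|<21$ for all $c\in S$.

**Lemma 1.** Under Assumptions 1 and 2:

1. Every $\omega$ satisfies $\|\nabla\Phi(x)\|\le C\|\sum_cw_c\mathcal G^c(\omega)\|$.
2. If $\omega$ is admissible, then $\|\mathcal G^c(\omega)\|\le D:=C\kappa^3$ for every class, including those outside $S$.
3. For any nonnegative weights $\hat w$ on $S$, some admissible $\omega$ makes $\|\sum_{c\in S}\hat w_c\mathcal G^c(\omega)\|$ arbitrarily small.

### 3.2 Selective Measurement

Suppose we solve the problem for the posterior mean of $w$. The error is then governed by the posterior variance in directions that depend on the solution, so we need small variance in every direction.

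Algorithm 1 measures only those directions that are still uncertain. It has $L$ separate budgets. A direction that exhausts one budget passes to the next.

> **Algorithm 1: Selective measurement**
>
> **Input:** a prior for $\vartheta\in\mathbb R^r$, an integer $L$ and a threshold $\Lambda$.
>
> 1. Set $B_0=\dots=B_{L-1}=0$. At all times, $V_0=\mathbb R^r$, and $V_{k+1}$ is the sum of the eigenspaces of $B_k$ with eigenvalue at least $\Lambda$.
> 2. Find $k<L$ and a unit vector $u\in V_k\cap V_{k+1}^\perp$ such that $\langle u,\vartheta\rangle$ has posterior variance greater than $1$. Stop if there is none.
> 3. Observe $\langle u,\vartheta\rangle$ with fresh $N(0,1)$ noise, add $uu^\top$ to $B_k$, and return to step 2.

The expected dimension of $V_k$ essentially halves from one level to the next. All the measurements can be simulated from one Gaussian observation. A minimax argument then removes the prior (Proposition 2).

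### 3.3 Entire Procedure

Each sampled client draws one label from $\lambda_i$ and sends that label and its losses. These labels are independent with law $w$.

> **Algorithm 2: Server procedure**
>
> 1. Let $M'=\lfloor M/3\rfloor$. From the first $M'$ clients, record the class counts $N_c$ and the set $S$ of classes seen. Put $s_c^2=128N_c+1536\log M$ and $\Sigma^2=\sum_{c\in S}s_c^2$.
> 2. Count the labels of a further $\mathrm{Poisson}(M')$ clients, stopping if the clients run out. For each $c\in S$, convert its count into $Y_c$ by Lemma 3 with $s=s_c$.
> 3. For admissible $\omega$, let $G_\omega$ have columns $s_c\mathcal G^c(\omega)/(D\Sigma)$, $c\in S$. Apply the rule of Proposition 2 to $Y$, with $\Theta=\prod_{c\in S}[0,s_c/64]$. Return the $x$-part of the chosen $\omega$.

## 4 Main Results

We begin with the two facts behind Algorithm 2.

**Proposition 1.** Let $\theta\in\mathbb R^r$ have any finitely supported prior with $\|\theta\|\le R$, where $R\ge2$. Let $Y\sim N(\theta,I)$. There is a randomized function $Z$ of $Y$ such that

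$$\mathbb E\,\|\operatorname{Cov}(\theta\mid Z)\|_{\rm op}\le C\log^3(rR).$$

**Proposition 2.** Let $\Theta\subset\mathbb R^r$ be a compact convex set whose points have norm at most $R$, where $R\ge2$. Let $\{G_\omega\}$ be matrices with $\|G_\omega\|_F\le1$. Suppose each $\theta\in\Theta$ satisfies $\|G_\omega\theta\|<1$ for some $\omega$. Then a randomized rule $\hat\omega(Y)$ satisfies

$$\sup_{\theta\in\Theta}\ \mathbb E_{Y\sim N(\theta,I)}\|G_{\hat\omega}\theta\|^2\le C\log^3(rR).$$

The resulting guarantee depends on the number of classes only through the mass of those not seen.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $M\ge8$. With $U=\sum_{c\notin S}w_c$, Algorithm 2 satisfies

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\kappa^6\Big(\frac{\log^4M}{M}+\mathbb E\,U^2\Big).$$

The error is at most $C\kappa^6\log^3M/M$ in each of two cases:

* $r\le\sqrt M$;
* Assumption 3 holds and $M\ge8r\log M$.

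The next two theorems show that, up to logarithms, neither this rate nor its range under Assumption 3 can be improved. In both hard instances all clients share the upper-level loss.

**Theorem 2.** If $r\ge2$ and $M\ge\kappa^6$, then $\mathcal R(M,r,\kappa)\ge c_*\kappa^6/M$.

**Theorem 3.** If $M\ge C$ and $r\ge10M$, then $\mathcal R(M,r,\kappa)\ge c_*M^{-2/3}/\log^CM$.

For the matching upper bound we use Yang et al. (2021). They assume that each sampled loss has the Lipschitz and strong convexity properties of Assumption 2, and that lower-level gradients have bounded variance. They obtain $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ from $\widetilde O(\epsilon^{-3/2})$ samples, with constants depending on $\kappa$, the initial gap and the initial lower-level error. Starting from one client's lower-level minimizer bounds the last by $10\kappa$.

**Corollary 1.** For fixed $\kappa$ and every $r\ge2$, the least $M$ with $\mathcal R(M,r,\kappa)\le\epsilon$ is, as $\epsilon\to0$,

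$$\widetilde\Theta\big(\epsilon^{-1}+\min\{r,\epsilon^{-3/2}\}\big).$$

Dividing by $n$ and rounding up gives the optimal number of rounds.

**Remark 1.** Up to logarithms, $1/\epsilon$ classes require no more clients than two classes do. In this range the optimal number of rounds is smaller than FedMBO's $\epsilon^{-2}/n$ by a factor of $1/\epsilon$, provided $n\le1/\epsilon$.

## 5 Case Study: Empirical Reweighting

The natural alternative estimates $w$ by label frequencies and solves the reweighted problem exactly. This can turn the full $\ell_1$ estimation error into hypergradient error.

Take upper variables $(x,t)\in\mathbb R^r\times\mathbb R$, a number $\delta\in(0,1]$, $g^c=y^2$, and

$$f^c=5+\delta\sqrt{1+\|x\|^2}+\sqrt{1+t^2}-\Big(1+\frac{\varphi(t)}4\Big)\Big(\varphi(x_c)-\sum_kw_k\varphi(x_k)\Big).$$

Assumption 2 holds, and $\partial_t\Phi=t/\sqrt{1+t^2}$. A stationary point for the weights $\hat w=w+\Delta$ satisfies

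$$\frac{\delta x_k}{\sqrt{1+\|x\|^2}}=\Big(1+\frac{\varphi(t)}4\Big)\Delta_k\varphi'(x_k),\qquad \frac t{\sqrt{1+t^2}}=\frac{\varphi'(t)}4\sum_k\Delta_k\varphi(x_k).$$

The first equation gives $\Delta_k\varphi(x_k)\ge0$. It also gives $|x_k|>1$ whenever $|\Delta_k|>2\delta$. Considering $|t|\le1$ and $|t|>1$ separately, we obtain

$$\|\nabla\Phi\|\ge\tfrac14\big(\|\hat w-w\|_1-2r\delta\big).$$

For uniform $w$ and $M\ge r\ge2$, label frequencies have expected $\ell_1$ error of order $\sqrt{r/M}$. For small $\delta$ the expected squared hypergradient is therefore $\Omega(r/M)$.

## 6 Conclusion

Under balanced label skew, the optimal rate changes from $M^{-2/3}$ to $M^{-1}$ when the sampled clients cover the classes. We leave open the logarithmic factors, the dependence on $\kappa$ below this threshold, and unbalanced classes with $r>\sqrt M$. The instance for Theorem 3 has dimension $\exp(\mathrm{poly}(M))$. We also do not know whether an efficient method attains Theorem 1.

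# Supplementary Materials

## A Supporting Lemmas

**Proof of Lemma 1.** Let $\overline\nabla f=\nabla_xf-\nabla^2_{xy}g[\nabla^2_{yy}g]^{-1}\nabla_yf$. By Ghadimi and Wang (2018, Lemma 2.2), $\Phi$ is smooth and

$$\|\overline\nabla f(x,y)-\nabla\Phi(x)\|\le C\kappa^2\|y-y^*(x)\|\le C\kappa^3\|\nabla_yg(x,y)\|.$$

Part 1 follows from this bound and the identity

$$\overline\nabla f=(\nabla_xf-\nabla^2_{xy}g\,v)+\nabla^2_{xy}g[\nabla^2_{yy}g]^{-1}(\nabla^2_{yy}g\,v-\nabla_yf).$$

Any two class gradients $\nabla g^c$ differ by at most $20$, which gives part 2.

For part 3 we may normalize $\hat w$ to sum to one. The reweighted hyperobjective is smooth and nonnegative, so it has points $x$ of arbitrarily small gradient. Choose $y$ and $v$ so that the first two components of $\sum\hat w_c\mathcal G^c$ vanish. The third is then that gradient. Also $\|v\|\le10\kappa$ and $\|\nabla_yg^c\|\le20$, so $\omega$ is admissible. ∎

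The next lemma is a sequential form of Gaussian data fission (Leiner et al., 2023).

**Lemma 2.** From $X\sim N(\Gamma\vartheta,\Gamma I)$ one can simulate any adaptive sequence of observations $\langle u_t,\vartheta\rangle+N(0,1)$ for which $\sum_tu_tu_t^\top\prec\Gamma I$ always holds.

**Proof.** We maintain $X\sim N(J\vartheta,J)$ given the past, where $J=\Gamma I-\sum u_tu_t^\top$. For the next vector $u$, output

$$o=u^\top J^{-1}X+\sqrt{1-u^\top J^{-1}u}\ \xi,\qquad \xi\sim N(0,1).$$

Then $o\sim N(\langle u,\vartheta\rangle,1)$ and $\operatorname{Cov}(X,o)=u$. Hence $X-uo$ is independent of $o$ and has law $N((J-uu^\top)\vartheta,J-uu^\top)$. ∎

To turn counts into Gaussians we truncate a signed kernel, a device used by Lou et al. (2024).

**Lemma 3.** For each $s\ge1$ there is a randomized map with the following property. For every $\lambda\le s^2/64$, it takes $\mathrm{Poisson}(\lambda)$ to within total variation $Ce^{-s^2/40}$ of $N(\lambda/s,1)$.

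**Proof.** Let $\xi,\xi'$ be independent standard normals with density $\phi$. Let $H_j(t)=\mathbb E(t+\mathrm i\xi')^j$ be the monic Hermite polynomial, and set $K_j(t)=\phi(t)s^{-j}H_j(s+t)$. Then $\int K_j=1$. The generating function $\sum_jH_j(t)a^j/j!=e^{at-a^2/2}$ gives

$$\sum_je^{-\lambda}\frac{\lambda^j}{j!}K_j(t)=\phi(t-\lambda/s).$$

On input $j$, sample from the normalized positive part of $K_j$. This density is at $L^1$ distance $2\int(K_j)_-$ from $K_j$.

Suppose $j\le s^2/16$. The zeros of $H_j$ have modulus at most $2\sqrt j\le s/2$, so $K_j(t)\ge0$ for $t\ge-s/2$. For $t<-s/2$,

$$|K_j(t)|\le\phi(t)(1+|t|/s)^j\le\phi(t)e^{t^2/8}.$$

Thus $\int(K_j)_-\le e^{-3s^2/32}$.

For larger $j$, use $\|K_j\|_1\le\mathbb E(1+(|\xi|+|\xi'|)/s)^j$. The Poisson-weighted sum of these norms is at most

$$2^{-s^2/16}\,\mathbb Ee^{\lambda(1+2(|\xi|+|\xi'|)/s)}\le4\cdot2^{-s^2/16}e^{\lambda+4\lambda^2/s^2}\le4e^{-s^2/40}.\qquad∎$$

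## B Proofs of the Propositions in Section 4

**Proof of Proposition 1.** Choose $\Lambda=C\log R\ge2$ so that $4\log(1+(\Lambda+1)R^4)\le\Lambda$. Put

$$L=\lceil\log_2(rR^2)\rceil,\qquad\Gamma=L(\Lambda+1)+1,\qquad\vartheta=\theta/\sqrt\Gamma.$$

Let $Z$ be the transcript of Algorithm 1.

*The run can be simulated.* A level-$k$ update has $u\perp V_{k+1}$. It leaves $B_k$ unchanged on $V_{k+1}$, and leaves its eigenvalues on $V_{k+1}^\perp$ below $\Lambda+1$. Hence every $V_k$ only grows, and

$$V_{k+1}\subseteq\operatorname{range}B_k\subseteq V_k,\qquad B_k\preceq(\Lambda+1)I.$$

The run therefore stops within $Lr(\Lambda+1)$ steps, with $\sum_kB_k\prec\Gamma I$. Lemma 2 simulates it from $X=\sqrt\Gamma\,Y$.

*Each level makes few measurements.* Fix $k$ and let $H=R^{-4}I+B_k$. Let $\hat\vartheta=H^{-1}\sum u_to_t$ be the ridge estimate formed from the level-$k$ observations $o_t$. Define

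$$Q=(\hat\vartheta-\vartheta)^\top H(\hat\vartheta-\vartheta).$$

Initially $Q\le R^{-2}$. A level-$k$ measurement along $u$ adds $u$ times the fresh noise to $H(\hat\vartheta-\vartheta)$. With $h=u^\top H^{-1}u$, the Sherman–Morrison formula gives

$$\mathbb E[Q_{\rm new}-Q\mid\vartheta,\text{past}]=\frac{h-\langle u,\hat\vartheta-\vartheta\rangle^2}{1+h}.$$

Given the past alone, the squared term has mean at least the posterior variance of $\langle u,\vartheta\rangle$, which exceeds $1$. Therefore

$$\mathbb E[Q_{\rm new}-Q\mid\text{past}]\le-1+\frac{2h}{1+h}\le-1+2\log\frac{\det H_{\rm new}}{\det H}.$$

Sum over the run and use $Q\ge0$. The number of level-$k$ measurements is $\operatorname{tr}B_k$, so at termination

$$\mathbb E\operatorname{tr}B_k\le R^{-2}+2\,\mathbb E\log\det(I+R^4B_k)\le R^{-2}+\frac\Lambda2\,\mathbb E\dim V_k.$$

*The last subspace is usually zero.* Since $\operatorname{tr}B_k\ge\Lambda\dim V_{k+1}$,

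$$\mathbb E\dim V_{k+1}\le\tfrac12\,\mathbb E\dim V_k+\tfrac12R^{-2}.$$

It follows that $\Pr(V_L\ne\{0\})\le2^{-L}r+R^{-2}\le2R^{-2}$.

If $V_L=\{0\}$, any unit vector splits orthogonally as $u=\sum_{k<L}u_k$ with $u_k\in V_k\cap V_{k+1}^\perp$. By the stopping rule, the posterior standard deviation of $\langle u,\vartheta\rangle$ is at most $\sum\|u_k\|\le\sqrt L$. In every case it is at most $R$. Thus $\mathbb E\|\operatorname{Cov}(\theta\mid Z)\|_{\rm op}\le\Gamma(L+2)$. ∎

**Proof of Proposition 2.** By compactness, finitely many $\omega$ suffice for the hypothesis. Let $\Theta_0$ be a finite $R^{-2}$-net of $\Theta$.

Given a prior on $\Theta_0$, form $Z$ by Proposition 1. The posterior mean $\bar\theta$ lies in $\Theta$, so we can choose $\hat\omega$ with $\|G_{\hat\omega}\bar\theta\|<1$. Writing $A=\operatorname{Cov}(\theta\mid Z)$,

$$\mathbb E[\|G_{\hat\omega}\theta\|^2\mid Z]=\|G_{\hat\omega}\bar\theta\|^2+\operatorname{tr}(G_{\hat\omega}AG_{\hat\omega}^\top)\le1+\|A\|_{\rm op}.$$

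Every prior thus has Bayes risk at most $\beta=C\log^3(rR)$.

The risk vectors of randomized rules form a convex subset of $\mathbb R^{\Theta_0}$. Suppose none had all coordinates below $\beta+1$. A separating hyperplane would then give a prior with Bayes risk at least $\beta+1$, a contradiction.

Finally, move $\theta$ to its nearest net point. The law of $Y$ changes by at most $R^{-2}$ in total variation. The loss is at most $R^2$ and is $2R$-Lipschitz in $\theta$, so the risk changes by $O(1)$. ∎

## C Convergence Proofs

**Proof of Theorem 1.** At most $M$ classes have $M'w_c\ge24\log M$. By Chernoff's bound, each of them has $N_c\ge M'w_c/2$ except with probability $M^{-3}$. So, except with probability $M^{-2}$, we have $M'w_c\le s_c^2/64$ for every $c$. Condition on such an outcome of step 1.

The Poisson number exceeds the remaining clients with probability at most $e^{-M'/3}$. Without this truncation, the counts are independent $\mathrm{Poisson}(M'w_c)$ variables. By Lemma 3, $Y$ is within total variation $C/M$ of $N(\theta,I)$, where $\theta_c=M'w_c/s_c$ and $\theta\in\Theta$.

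Parts 2 and 3 of Lemma 1 verify the hypotheses of Proposition 2 with $R=\Sigma$. Certificates can be taken rational and matrices rounded arbitrarily finely, so the rule can be selected measurably. We obtain

$$\mathbb E\Big\|\sum_{c\in S}w_c\mathcal G^c(\hat\omega)\Big\|^2\le\frac{CD^2\Sigma^2\log^3M}{M^2}+\frac{CD^2}M,\qquad\Sigma^2\le C(M+|S|\log M).$$

The unseen classes add a vector of norm at most $DU$. On the exceptional outcomes of step 1, the whole sum has norm at most $D$. Part 1 of Lemma 1 and $|S|\le M$ give the first claim.

In both special cases $|S|\log M\le CM$, so it remains to bound $\mathbb EU^2$. For any weights,

$$\mathbb EU^2\le\Big(\sum_cw_ce^{-M'w_c}\Big)^2+\sum_cw_c^2e^{-M'w_c}\le\frac{r^2}{M'^2}+\frac1{M'}.$$

This covers $r\le\sqrt M$. In the balanced case, $\mathbb EU^2\le\mathbb EU\le e^{-M'/(2r)}\le1/M$. ∎

**Proof of Corollary 1.** For the upper bound, take the better of Theorem 1 and the method of Yang et al. (2021). For the lower bound, Theorem 2 and monotonicity in $M$ force $M=\Omega(1/\epsilon)$. Theorem 3 then forces either $M>r/10$ or $M=\widetilde\Omega(\epsilon^{-3/2})$. ∎

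## D Lower Bound Proofs

### D.1 Proof of Theorem 2

Let $\mu=1/\kappa$, $x\in\mathbb R$ and $y\in\mathbb R^3$. The two classes have

$$f=1+\sqrt{1+y_1^2}+\varphi(y_3),\qquad g^\pm=\mu\|y\|^2-xy_1\mp y_2-\gamma\mu^3\prod_{j=1}^3\varphi(y_j/\mu).$$

For a small absolute $\gamma>0$, we have $\mu I\preceq\nabla^2_{yy}g^\pm\preceq3\mu I$, and the Lipschitz and heterogeneity bounds hold. Give the classes weights $(1\pm b)/2$, where $b=\pm1/\lceil2\sqrt M\rceil$ has unknown sign. Note that $|b|\le\mu^3/2$.

For any $y_1$, put $t=\varphi(y_1/\mu)$. The lower-level optimality conditions are solved by

$$y_2=\frac{2b}{\mu(4-\gamma^2t^2)},\qquad y_3=\frac{\gamma tb}{\mu(4-\gamma^2t^2)},\qquad x=2\mu y_1-\gamma\varphi'(y_1/\mu)y_2y_3,$$

because these values satisfy $|y_2|,|y_3|\le\mu$. Every $x$ arises in this way, and $\Phi(0)=2$.

The last equation is even in $b$, so $y_1(x)$ is the same for both signs. Also $y_1'(x)=([\nabla^2_{yy}g]^{-1})_{11}\ge\kappa/3$. Hence

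$$\Phi_b'(x)=y_1'(x)\Big[\frac{y_1}{\sqrt{1+y_1^2}}+\frac{\gamma b}{\mu^2}\varphi'(y_1/\mu)\frac{4+\gamma^2t^2}{(4-\gamma^2t^2)^2}\Big].$$

If $|y_1|\ge\mu$, the first term in brackets has magnitude at least $\mu/\sqrt2$. Otherwise the second has magnitude at least $\gamma|b|/(4\mu^2)$. For every $x$, therefore,

$$\Phi_b'(x)^2+\Phi_{-b}'(x)^2\ge c_*\kappa^6b^2.$$

The two laws of the messages have KL divergence at most $3Mb^2\le3/4$. By Pinsker's inequality their total variation is below $2/3$. Integrating the last display against the minimum of the two laws proves the theorem. ∎

### D.2 A Smooth Rounding Potential

The proof of Theorem 3 has two parts. A stationary point must encode a long sequence of correct answers, and every correct answer uses up many of the sampled classes. We first build a potential that forces a vector to be rounded to a discrete answer.

Kashin's theorem gives an absolute $c_0\in(0,1/3]$ with the following property. For every even $d$, some subspace $E\subset\mathbb R^d$ of dimension $d/2$ satisfies $\|\theta\|_1\ge3c_0\sqrt d\,\|\theta\|$ on $E$.

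From now on $\gamma=c_0/128$, $d=2^k$ and $\mathcal A=\{\pm d^{-1/2}\}^d$. An answer $a\in\mathcal A$ *rounds* $p\in\mathbb R^d$ if

$$\langle a,p\rangle\ge\max_{a'\in\mathcal A}\langle a',p\rangle-\gamma\|p\|.$$

**Lemma 4.** There are a number $1\le\Lambda\le\mathrm{poly}(k)$, a Euclidean space $\mathcal Z$, a linear map $O:\mathcal Z\to\mathbb R^{\mathcal A}$ with $\|O\|\le\Lambda$, and a positively $2$-homogeneous function $G:\mathbb R^d\times\mathcal Z\to\mathbb R$ such that:

1. $\nabla G$ is $\Lambda$-Lipschitz, $\|\nabla_pG(p,\zeta)\|\le\Lambda\|p\|$, and $G(p,\zeta)\ge\frac14\|\zeta\|^2-\Lambda\|p\|^2$.
2. If $\|\nabla_\zeta G(p,\zeta)\|\le\|p\|/\Lambda$, then $\sum_{a\text{ rounds }p}((O\zeta)_a)_+^2\ge\|p\|^2/4$.

**Proof.** *Construction.* The dyadic intervals $I\subseteq[d]$ form a binary tree. Give $I$ weight $\nu_I=|I|/d$, and call its children $I',I''$. The error of a string $\sigma\in\{\pm1\}^I$ is

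$$e_I(\sigma)=\frac1{|I|}\sum_{i\in I}\chi\big(2+4\sqrt d\,\sigma_ip_i/\gamma\big)\in[0,1].$$

It is the average of the errors of the two halves of $\sigma$.

Put $J=\lceil64k/\gamma^2\rceil$, $Q=2J+3$ and $R_1=6Q^2+2$. For each non-leaf $I$ and $0\le j\le J$, introduce $x_{I,j}\in\mathbb R^{\{\pm1\}^I}$. Let $\zeta=(\sqrt{\nu_I}\,x_{I,j})_{I,j}$, and let $O\zeta=\sum_jx_{[d],j}$, identifying $\sigma$ with $\sigma/\sqrt d$.

Let $P_{I,j}$ be diagonal with entries $\chi(1+Je_I(\sigma)-j)$. An entry is $1$ if $e_I\le j/J$, and $0$ if $e_I\ge(j+1)/J$. Set $q_I=(1,1)$ at leaves. At every other node, fix a standard basis vector $b_I$ and set

$$q_I=b_I+\sum_j\rho\big(P_{I,j}\rho_{R_1}(x_{I,j})\big),\qquad\Gamma_0(p,\zeta)=\sum_{I\text{ non-leaf}}\nu_I\langle q_I,q_{I'}\otimes q_{I''}\rangle.$$

We have $\|q_I\|\le Q$ and $\|\nabla_{x_{I,j}}\Gamma_0\|\le3Q^2\nu_I$.

Let $\Gamma_1=\chi(\|\zeta\|/R_2)\Gamma_0$. Its $\zeta$-gradient is bounded by some $L_0=\mathrm{poly}(k)$, uniformly over $R_2\ge1$. Take $R_2=2L_0+3$ and define

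$$G(p,\zeta)=\tfrac14\|\zeta\|^2+\tfrac{\Lambda_1}2\|\zeta_-\|^2-\|p\|^2\,\Gamma_1\big(p/\|p\|,\zeta/\|p\|\big).$$

The last term is $0$ at $p=0$, and $\Lambda_1=\mathrm{poly}(k)$ is chosen below.

*Part 1.* As a function of $p|_I/\sqrt{\nu_I}$, each $e_I(\sigma)$ has first and second derivatives of norm $O(1)$. So each inner product in $\Gamma_0$ has derivatives of order at most two bounded by $\mathrm{poly}(k)$ in its rescaled variables.

Terms at one height use disjoint variables, and their weights sum to one. The same bounds therefore hold for $\Gamma_0$ and $\Gamma_1$ in $(p,\zeta)$. The last term of $G$ vanishes for $\|\zeta\|\ge2R_2\|p\|$, so it is smooth away from the origin. By homogeneity, its value, gradient and Hessian are at most $\mathrm{poly}(k)$ times $\|p\|^2$, $\|p\|$ and $1$, respectively.

*Part 2.* By homogeneity, assume $\|p\|=1$. We may take $1/\Lambda\le\delta:=\gamma/64$. The gradient condition gives $\|\zeta\|<R_2$ and $\|\zeta_-\|\le(L_0+1)/\Lambda_1$. For large enough $\Lambda_1$, it follows that $\|O\zeta_-\|\le1/2$ and

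$$\nabla_\zeta\Gamma_0(p,\zeta_+)=\tfrac12\zeta_+-(\tfrac12+\Lambda_1)\zeta_-+\varepsilon,\qquad\|\varepsilon\|\le2\delta.\tag{2}$$

Evaluate all $x_{I,j}$ and $q_I$ at $\zeta_+$, so that they are nonnegative. Call $I$ *faulty* if its block of $\varepsilon$ has norm above $\sqrt{\nu_I}/4$. Faulty nodes have total weight at most $64\delta^2<1$, so the root is not faulty. At a non-faulty node, pairing (2) with $x_{I,j}$ gives $\|x_{I,j}\|\le6Q^2+\frac12<R_1$.

Let $\beta(I)$ be the least $\beta\ge0$ for which $q_I$ has norm at least $1$ on $\{e_I\le\beta\}$. It is $0$ at leaves, and it is always at most $1$ because of $b_I$.

For a non-faulty non-leaf $I$, put $\bar\beta=(\beta(I')+\beta(I''))/2$ and $j=\lceil J\bar\beta\rceil$. We claim that

$$\|P_{I,j}x_{I,j}\|\ge1.\tag{3}$$

Let $t$ be the tensor product of the normalized restrictions that define $\beta(I')$ and $\beta(I'')$. Then $t\ge0$, $\|t\|=1$, $P_{I,j}t=t$ and $\langle t,q_{I'}\otimes q_{I''}\rangle\ge1$.

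If (3) fails, both clips are locally the identity. The term belonging to the parent of $I$ is nondecreasing along $t$, so $\langle\nabla_{x_{I,j}}\Gamma_0,t\rangle\ge\nu_I$. But (2) bounds this quantity by $\nu_I(\frac12\langle P_{I,j}x_{I,j},t\rangle+\frac14)<\nu_I$. This proves (3).

Consequently $\beta(I)\le\bar\beta+2/J$ at non-faulty nodes. Average this inequality over each height, and apply (3) at the root. Some $x_{[d],j}$ then has norm at least $1$ on strings of error at most $2k/J+64\delta^2\le\gamma^2/16$.

Such a string has at most $\gamma^2d/16$ wrong signs among coordinates with $|p_i|\ge\gamma/(4\sqrt d)$. By Cauchy–Schwarz,

$$\frac2{\sqrt d}\sum_{\sigma_ip_i<0}|p_i|\le\frac\gamma2+\frac\gamma2,$$

so the string rounds $p$. Subtracting $O\zeta_-$ loses at most $1/2$ in norm. ∎

### D.3 Correct Answers Use Up Sampled Classes

Take $r_0=10M$ equally likely classes, with one class per client. Let $T$ be the least integer with $c_0^2T^3/4>M$. Then $r_0\le T^3$, and $T/\sqrt{r_0}\le\gamma$ for large $M$. Put $\tau=T^{-2}$ and $\iota=\tau/(8T)$, and choose a power of two $d\in[T^{13},2T^{13}]$.

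A *history* is a sequence $h=((a_1,s_1),\dots,(a_j,s_j))$ with $j\le T$, $a_l\in\mathcal A$ and $s_l\in\frac\tau2\mathbb Z\cap[c_0,2]$. Write $|h|=j$, and write $h_l$ for its prefix of length $l$.

For each $h$ with $|h|<T$, independently draw a uniform orthonormal frame $(\theta_h,\eta_{h,1},\dots,\eta_{h,r_0})$ in $E$. Define

$$\xi_{h,c}=\theta_h+T\eta_{h,c},\qquad D_c(h)=\max_{l\le|h|}|\langle a_l,\xi_{h_{l-1},c}\rangle-s_l|,\qquad D_c(\emptyset)=0.$$

Class $c$ is *alive* at $h$ if $D_c(h)\le\tau$. It *accepts* $h$ if $D_c(h)\le\tau(T+|h|)/(2T)$. Let $\alpha_c(h)$ indicate acceptance, and let $\alpha(h)$ be its average over classes.

The *record* of class $c$ lists $\xi_{h,c}$ for all $h$ at which it is alive. The record determines every $\alpha_c(h)$. We give the server the records of the sampled set $S$, where $|S|\le M$.

Let $S_h$ be the classes of $S$ that are alive at $h$. The vector

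$$\theta_h^\perp=\theta_h-\frac1{|S_h|+T^2}\sum_{c\in S_h}\xi_{h,c}\tag{4}$$

is the component of $\theta_h$ orthogonal to those $\xi_{h,c}$.

Call a step $(h,a)$ *typical* if $|\langle a,\theta_h^\perp\rangle|\le\iota$ and $T|\langle a,\eta_{h,c}\rangle|\le\iota$ for every $c\notin S$. A history is typical if all its steps $(h_{l-1},a_l)$ are.

**Lemma 5.** For large $M$:

1. Given the server's information, any fixed collection of at most $T$ steps is typical except with probability $C/T$.
2. A typical history of length $T$ has $\alpha(h)<1/8$.
3. Suppose $h$ and the step $(h,a)$ are typical, $\alpha(h)\ge1/8$ and $\langle a,\theta_h\rangle\ge2c_0$. Then some extension $h'=(h,(a,s))$ has $\alpha(h')\ge0.9$.

**Proof.** For part 1, fix $h$. Condition on $S$, on all other frames, and on $(\xi_{h,c})_{c\in S_h}$. The set $S_h$ is determined by $S$ and the frames at proper prefixes, and the conditioning determines all the records.

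The conditional law of the frame at $h$ is invariant under orthogonal maps of $E$ that fix the revealed vectors. Both $\theta_h^\perp$ and each $\eta_{h,c}$ with $c\notin S$ are orthogonal to those vectors. Their inner products with $a$ therefore have second moment at most $1/(d/2-M)$. Chebyshev's inequality and a union bound give failure probability at most $CT^{12}/d\le C/T$.

For part 2, suppose $\alpha(h)\ge1/8$. Since $|S|/r_0\le1/10$, some unseen class accepts $h$. Fix a step $l$ and put $t=\langle a_l,\theta_{h_{l-1}}\rangle$. Typicality gives $|t-s_l|\le2\tau$. By (4),

$$T\sum_{c\in S_{h_{l-1}}}\langle a_l,\eta_{h_{l-1},c}\rangle\ge T^2t-(M+T^2)\iota.$$

Each class that remains alive contributes at most $3\tau$ to the left side. If $N_l$ sampled classes die at this step, Bessel's inequality bounds their total contribution by $T\sqrt{N_l}$. Hence

$$T\sqrt{N_l}\ge c_0T^2-3T-3\ge c_0T^2/2.$$

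A class dies only once, so $M\ge\sum_lN_l\ge c_0^2T^3/4$. This contradicts the choice of $T$.

For part 3, some unseen class again accepts $h$. By typicality, the values $D_c(h)$ of unseen classes differ by at most $2\iota$. This is less than the increase $\tau/(2T)$ in the acceptance threshold. Choose $s$ within $\tau/4$ of $\langle a,\theta_h\rangle$. Then every unseen class accepts $h'$. ∎

### D.4 The Hard Objective

The variable is $x=(z,v)$. The vector $z$ has one coordinate for each nonempty history, and $z_j$ denotes the block of histories of length $j$. We also set the constant $z_0=z_\emptyset=1$. The vector $v$ consists of $(p_h,\zeta_h)\in\mathbb R^d\times\mathcal Z$ for $|h|<T$. Define

$$\Sigma_j=\sum_{l\ge j}\|z_l\|^2,\qquad u_j(z)=\chi(\Sigma_j/30)\,z_j\qquad(0\le j\le T).$$

Then $\|u\|^2\le60$. The first three derivatives of $u$ are $O(1)$ by the product rule, because locally only a tail of $z$ with squared norm at most $61$ is involved. For any fixed vector $b$,

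$$\nabla_{z_l}\langle b,u(z)\rangle=\chi(\Sigma_l/30)\,b_l+\lambda_lz_l\quad\text{with}\quad|\lambda_l|\le C\|b\|.\tag{5}$$

Take $\Lambda$ from Lemma 4. Put $A_2=2000\Lambda^2$, $A_1=A_2\Lambda/\gamma$ and $A_0=C_0A_1^2$, with $C_0$ a large absolute constant. Define a linear map $\mathcal B_c$ by

$$\langle v,\mathcal B_cu\rangle=A_1\sum_{|h|<T}\alpha_c(h)u_h\langle p_h,\xi_{h,c}\rangle+\sum_{h'=(h,(a,s))}\alpha_c(h')u_{h'}(O\zeta_h)_a.$$

A class accepts at most five values of $s$ for each $(h,a)$, so $\|\mathcal B_c\|\le CA_1T$. Let $\bar\xi_h$ be the class average of $\alpha_c(h)\xi_{h,c}$. By orthogonality,

$$\|\bar\xi_h-\alpha(h)\theta_h\|\le T/\sqrt{r_0}\le\gamma.$$

The class average $\bar{\mathcal B}$ therefore has norm at most $5A_1$. Now set

$$W(x)=\frac{A_0}2\sum_{j\ge1}\big(\|z_j\|^2+3\|(z_j)_-\|^2\big)+\sum_{|h|<T}\Big(\frac{A_1}2\|p_h\|^2+A_2G(p_h,\zeta_h)\Big),$$

$$V_c(x)=-A_0\sum_{j\ge1}\sum_{|h|=j}\alpha_c(h)\,\rho(z_j)_h^2-\langle\rho_{100A_1}(v),\mathcal B_cu(z)\rangle.$$

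The function $W$ is known to the server, is $2$-homogeneous, and satisfies $W\ge\|x\|^2/4$. The function $V_c$ is determined by the record of class $c$. Let $\bar V$ be its class average, and let $F=W+\bar V$.

**Lemma 6.** For large $M$, every algorithm has $\|\nabla F(\hat x)\|>\gamma/10$ with probability at least $1/2$.

**Proof.** Call a pair $(h,a)$ typical if both the history $h$ and the step $(h,a)$ are. By Lemma 5(1) and Markov's inequality, with probability at least $1/2$ the output satisfies both of the following:

* atypical histories carry at most a $C/T$ fraction of $\sum_hu_h^2$;
* atypical pairs carry at most a $C/T$ fraction of $\sum_{h,a}(O\zeta_h)_a^2$.

Work on this event. Suppose that $e=\nabla F(\hat x)$ has norm at most $\gamma/10$, and write its components as $e^z,e^p,e^\zeta$.

*Step 1: bounds on $v$.* Euler's identity gives $\frac12\|v\|\le\|\nabla_vW\|\le5\sqrt{60}A_1+1$. Thus $\|v\|\le80A_1$, and the clip on $v$ is inactive. The vector $b=\bar{\mathcal B}^\top v$ has norm at most $400A_1^2$.

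The $p$-components of the gradient, together with Lemma 4(1), give

$$\|p_h-u_h\bar\xi_h\|\le\gamma\|p_h\|+\|e_h^p\|/A_1,\qquad\|p_h\|\le4|u_h|+2\|e_h^p\|/A_1.\tag{6}$$

The $\zeta$-components give

$$\sum_h\|\nabla_\zeta G(p_h,\zeta_h)\|^2\le(19\Lambda/A_2)^2.\tag{7}$$

*Step 2: the tail of $z$ has mass on accepted histories.* Let $j$ be the largest index with $\Sigma_j\ge1$. Define

$$\mathcal H=\{h:\ |h|\ge j,\ z_h>0,\ \alpha(h)\ge1/8\}.$$

We show that $\Sigma_j\le26$ and $\sum_{\mathcal H}z_h^2\ge1/4$. Both are immediate if $j=0$, so let $j\ge1$.

For large $C_0$, the $z$-gradient of $\langle b,u(z)\rangle$ and the vector $e$ have combined norm at most $A_0/4$. Pairing the $z_j$-gradient with $z_j$ then gives $\|z_j\|\le5$, so $\Sigma_j\le26$. Pairing the gradient with the whole tail $(z_l)_{l\ge j}$ gives

$$\Sigma_j+3\sum_{|h|\ge j}(z_h)_-^2\le2\sum_{|h|\ge j}\alpha(h)z_h^2+\tfrac14\sqrt{\Sigma_j}.$$

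The negative coordinates on the right are absorbed by the left. Coordinates with $\alpha(h)<1/8$ contribute at most $\Sigma_j/4$. Hence $\sum_{\mathcal H}z_h^2\ge\Sigma_j/4\ge1/4$. Since $\Sigma_j\le26$, we also have $u_h=z_h$ for $|h|\ge j$.

*Step 3: these histories produce correct answers.* Remove from $\mathcal H$ the histories of length $T$. They are atypical by Lemma 5(2), so their mass is at most $1/16$.

Also remove those with $\|e_h^p\|>\gamma z_h$ or $\|\nabla_\zeta G(p_h,\zeta_h)\|>z_h/(16\Lambda)$. By (7), their mass is at most $0.01+256(19/2000)^2<1/16$. Mass at least $1/8$ remains.

For each remaining $h$, (6) gives $\|p_h-z_h\alpha(h)\theta_h\|\le7\gamma z_h$. Thus $z_h/16\le\|p_h\|\le2z_h$. By the choice of $E$, every $a$ that rounds $p_h$ has

$$\langle a,\theta_h\rangle\ge3c_0-128\gamma=2c_0.$$

By Lemma 4(2), these pairs $(h,a)$ satisfy $\sum((O\zeta_h)_a)_+^2\ge2^{-13}$. The atypical pairs contribute at most $C(80A_1\Lambda)^2/T$, which tends to zero. The typical ones therefore satisfy

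$$\sum((O\zeta_h)_a)_+^2\ge2^{-14}.\tag{8}$$

*Step 4: correct answers leave a large gradient.* For each pair in (8), Lemma 5(3) gives an extension $h'$ with $\alpha(h')\ge0.9$. Distinct pairs give distinct extensions. Since $|h'|>j$, its block has norm below $1$, and $\rho$ is locally the identity. By (5),

$$e^z_{h'}=A_0(1-2\alpha(h'))z_{h'}-3A_0(z_{h'})_--\lambda_{|h'|}z_{h'}-A_1\langle p_{h'},\bar\xi_{h'}\rangle-\alpha(h')(O\zeta_h)_a,$$

where the fourth term is absent if $|h'|=T$.

For either sign of $z_{h'}$, the first two terms sum to at most $-0.8A_0|z_{h'}|$. By (5) and (6), the next two sum to at most $CA_1^2|z_{h'}|+4\|e^p_{h'}\|$. For large $C_0$, it follows that

$$0.9\,((O\zeta_h)_a)_+\le|e^z_{h'}|+4\|e^p_{h'}\|.$$

Squaring and summing bounds the left side of (8) by $21\|e\|^2<2^{-14}$, a contradiction. ∎

### D.5 Proof of Theorem 3

The estimates above give a number $L\le\log^CM$ with three properties:

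* $\nabla W$ is $L$-Lipschitz;
* $\|\nabla\bar V\|\le L\sqrt T$;
* each $V_c$ and its first three derivatives are bounded by $LT$.

To make the upper loss Lipschitz, let $\psi(t)=t$ for $t\le T^2$, and $\psi(t)=2T\sqrt t-T^2$ otherwise. Since $\|\nabla W\|\le L\|x\|\le2L\sqrt W$, the function $\psi(W)$ is $2LT$-Lipschitz and $(L+2L^2)$-smooth.

Euler's identity gives $\|\nabla W\|\ge\sqrt W$. Where $W\ge T^2$, we thus have $\|\nabla(\psi(W)+\bar V)\|\ge T-L\sqrt T\ge1$. Elsewhere $\psi(W)+\bar V=F$. Lemma 6 therefore also holds for $\psi(W)+\bar V$.

Let $s=c_1/(LT)$ with $c_1$ a small absolute constant. For scalar $y$, define

$$f(x,y)=4+s\,\psi(W(x))+2\varphi(y),\qquad g^c(x,y)=y^2-s\,\varphi(y)V_c(x).$$

The lower-level solution is $y^*(x)=s\bar V(x)/2$, so $\Phi=4+s(\psi(W)+\bar V)$ and $\Phi(0)=4$. Assumptions 1–3 hold for every $\kappa\ge1$ and $r\ge10M$.

Averaged over the random frames, every algorithm has

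$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\frac12\Big(\frac{s\gamma}{10}\Big)^2\ge\frac{c_*}{M^{2/3}\log^CM}.$$

For each algorithm, some fixed choice of frames attains this bound. ∎
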